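# Competing with the Best Percentile Latency in LLM Query Scheduling with Prefix Reuse

Claude

*Autonomous unpublished manuscript*

## Abstract

Latency targets for large language models (LLMs) are usually percentiles, such as P99 time-to-first-token (TTFT). Existing guarantees for scheduling with prefix reuse, however, compare against schedules that serve every query on time. We ask whether a scheduler can compete with the best achievable percentile, where the optimum itself chooses which queries to give up. We answer this in the model of Dexter et al. (2025), with $L$ the maximum prompt length.

Offline, we give a polynomial-time algorithm whose percentile TTFT is at most $17\,\mathrm{OPT}+28L$, for every percentile, with no loss in the percentile and no extra speed. An additive term of at least $L/4$ is necessary unless P = NP. Online, given a TTFT target $T$ and distinct prompts, we give a scheduler that gives up at most $1+\epsilon$ times as many queries as any offline schedule must, and serves the rest within $O\big((T+L/\epsilon)\,\epsilon^{-1}\log L\big)$. For $T\ge 2L/\epsilon$ and $L\ge4/\epsilon^2$, this is optimal up to a constant factor, even among randomized schedulers.

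## 1 Introduction

Prefix reuse lets an LLM skip the part of a prompt whose key-value cache it already holds (Zheng et al., 2024). The cost of a query therefore depends on the processing order. Dexter et al. (2025) formalized the resulting scheduling problem and showed that meeting a TTFT constraint for all queries is NP-hard. They proposed the $k$-LPM algorithm, analyzed its maximum TTFT on a random model of traffic, and evaluated it by its P99 TTFT.

They also proved a result about percentiles. For a constraint $T$ and prompt lengths bounded by constants, their algorithm either returns a schedule whose $(1-p)$-th percentile TTFT is at most $T$, or certifies that no schedule has *maximum* TTFT at most $T$. The second outcome says little about the percentile. A single burst can make the optimal maximum TTFT arbitrarily large while leaving the optimal P99 unchanged.

This raises the question we study: **can a scheduler compete with the best percentile itself?**

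The difficulty is that the choice of late queries interacts with reuse. A long prefix may be worth computing only if enough of the queries that share it are kept, and those queries may arrive at different times. Cutting the stream into time blocks does not resolve this. Discarding queries at every boundary can lose many more queries than the optimum does. Keeping them can force a prefix to be recomputed at every boundary, and on a fully loaded instance these delays accumulate without bound. We show that the boundaries can be placed with no accumulating loss of either kind.

### 1.1 Contributions

- In Section 3, we show that for every fixed $p\in(0,1)$ it is NP-hard to distinguish an optimal $(1-p)$-th percentile TTFT of at most $1$ from one above $(L-1)/4$ (Theorem 1). This rules out any constant-factor approximation without an additive term.
- In Section 4, we give a polynomial-time algorithm with percentile TTFT at most $17\,\mathrm{OPT}_p+28L$ on arbitrary streams (Theorem 2). The percentile is part of the input and is not relaxed.
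- In Section 5, we give an online scheduler that is $(1+\epsilon)$-competitive in the number of late queries when the TTFT target is stretched (Theorem 3). We prove that, for distinct prompts and large targets, the optimal stretch is $\Theta(\epsilon^{-1}\log L)$ (Theorem 4 and Corollary 1).

### 1.2 Related work

Without reuse, the offline problem is to minimize the number of late jobs when release dates and deadlines have the same order. This is solvable in polynomial time (Kise et al., 1978). For maximum flow time with job-family setups, Divakaran and Saks (2011) give a constant-competitive algorithm, and Mäcker et al. (2017) study the non-clairvoyant case. Recent serving systems such as Fairway (Alikhani et al., 2026) improve P99 TTFT empirically through reuse-aware ordering.

The closest technique is that of Guo et al. (2021), who give a constant-competitive algorithm for maximum flow time when a vehicle makes deliveries from the root of a tree. They divide every second time interval between its two neighbors, and our *splits* adapt this idea. Their vehicle serves every request and returns to the root between trips. In our setting, the served set is unknown and the cache need never be emptied.

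Frederickson and Wittman (2009a, 2009b) study the traveling repairman problem on trees with equal time windows. They obtain one third of the optimal number of requests at equal speed, and the full number at four times the speed. We obtain the full number at equal speed by lengthening the windows. Our knapsack subroutine on trees is a variant of theirs.

Online, Choudhury et al. (2015) reject a fraction of the jobs while comparing against an optimum that rejects none. Blum et al. (2001) minimize rejections under hard capacity constraints. We borrow exponential congestion prices from Awerbuch et al. (1993).

### 1.3 Notation

Bold letters denote strings, $|\mathbf x|$ is the length of $\mathbf x$, and $\mathrm{overlap}(\mathbf x,\mathbf y)$ is the length of the longest common prefix. The alphabet is as large as needed. We write $L$ for an integer upper bound on prompt length, $N$ for the total length of all prompts, and $\mu$ for the largest number of queries with an identical prompt. For a real $g$, let $g^+=\max\{g,0\}$ and $g^-=\max\{-g,0\}$.

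## 2 Computational model

**Definition 1 (Query stream and schedule).** A query stream $\mathcal Q=(\mathbf x_i,t_i)_{i\in[n]}$ consists of nonempty prompts with arrival times $t_i\ge0$. A schedule is an order $j_1,\dots,j_n$ of the queries. With $R(j_0)=0$ and $\mathbf x_{j_0}$ empty, its completion times are
$$R(j_k)=\max\{R(j_{k-1}),t_{j_k}\}+|\mathbf x_{j_k}|-\mathrm{overlap}(\mathbf x_{j_k},\mathbf x_{j_{k-1}}).$$
The TTFT of query $i$ is $R(i)-t_i$.

This is the model of Dexter et al. with attention coefficient $c_{\mathrm{attn}}=0$, as in their percentile theorem. When all prompts have equal length, any other coefficient reduces to this case by rescaling time.

**Definition 2 (Percentile TTFT).** For $p\in[0,1)$, the $(1-p)$-th percentile TTFT of a schedule is its $\lceil(1-p)n\rceil$-th smallest TTFT. Its minimum over all schedules is $\mathrm{OPT}_p$. The minimum number of queries with TTFT above $T$ is $\mathrm{late}(T)$.

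Thus $\mathrm{OPT}_p\le T$ exactly when $\mathrm{late}(T)\le pn$. An online scheduler learns each query on arrival and may idle. It may also set queries aside until the stream ends, and we count these as late.

### 2.1 Schedules as walks on the prefix tree

The prefix tree has one vertex for each prefix of a prompt. Give each edge length $1/2$, so that
$$d(\mathbf x,\mathbf y)=\tfrac12(|\mathbf x|+|\mathbf y|)-\mathrm{overlap}(\mathbf x,\mathbf y)\le L.$$
Processing $\mathbf y$ after $\mathbf x$ takes time $d(\mathbf x,\mathbf y)+\frac12(|\mathbf y|-|\mathbf x|)$, and the second term telescopes along a schedule. A *walk* is a map $w$ from the multiples of $1/2$ to vertices whose consecutive values are equal or adjacent.

**Lemma 1.** If a schedule gives every query in $S$ a TTFT of at most $T$, then there are a walk $w$ and times $\tau_j\in[t_j,t_j+T+L/2]$ with $w(\tau_j)=\mathbf x_j$ for all $j\in S$.

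*Proof.* The numbers $R(j)+\frac12(L-|\mathbf x_j|)$ of consecutive queries increase by at least the distance between their prompts. Round them up to multiples of $1/2$ to get $\tau_j$. Distances are multiples of $1/2$, so this property survives. Since $1\le|\mathbf x_j|\le L$, we have $R(j)\le\tau_j\le R(j)+L/2$. Join consecutive prompts by paths, and stay still before the first and after the last. ∎

For vertices $a,b$ and a set $S$ of queries, let $\ell(a,S,b)$ be the length of a shortest route from $a$ to $b$ that visits all prompts in $S$. Such a route crosses every edge as few times as possible:

- once, if the edge separates $a$ from $b$;
- twice, if the edge separates some prompt of $S$ from both $a$ and $b$;
- never, otherwise.

We use two consequences.

**(F1)** Adding a query to $S$ raises $\ell$ by an amount in $[0,2L]$.

**(F2)** If $\ell(a,S,b)>L$, there is a prompt whose removal from $S$, with all its copies, lowers $\ell$ by at least $1$. Indeed, the subtree visited then has a leaf off the $a$–$b$ path.

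**Lemma 2 (Exchange).** For all vertices $o,a,b$ and query sets $Z,V,X$,
$$\ell(o,Z\cup X,b)+\ell(a,V\cup(X\cap Z),b)\le\ell(o,Z,a)+\ell(a,V,b)+\ell(a,X,b).$$

*Proof.* Fix an edge, and let $c_1,\dots,c_5$ be its crossing counts in the five terms, in order. Concatenating the third and fifth routes gives $c_1\le c_3+c_5$, so we are done if $c_2=c_4$. Otherwise, the edge separates a query of $X\cap Z$ from both $a$ and $b$, and $c_2=c_5=2$. Since $Z$ already has a query beyond the edge, $c_1=c_3$. Hence $c_1+c_2\le c_3+c_4+c_5$. ∎

## 3 Complexity of scheduling under percentile constraints

### 3.1 NP-hardness of multiplicative approximation

We reduce from satisfiability with at most three literals per clause and at most two occurrences of each literal, which is NP-complete (Tovey, 1984).

The idea is that a query which will be late anyway can warm the cache for another query, but only once. Deciding when to spend each such query is an interval selection problem of the kind studied by Spieksma (1999).

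**Theorem 1.** Fix a rational $p\in(0,1)$ and an integer $h\ge1$, and let $L=4h+1$. It is NP-hard to distinguish $\mathrm{OPT}_p\le1$ from $\mathrm{OPT}_p>h$, even when no prompt is a prefix of another. Consequently, unless P = NP, a polynomial-time guarantee of the form $\alpha\,\mathrm{OPT}_p+\beta L$ with constants $\alpha,\beta$ requires $\beta\ge1/4$.

*Proof.* Number the literals $1,2,\dots$. Give literal $q$ the *slot* $4q$, and give its occurrences distinct slots from $\{4q-1,4q+1\}$. Call each variable and each clause an *item*, and let $m$ be the number of items. A variable owns the slots of its two literals, and a clause owns the slots of its occurrences.

Two slots differ by $1$ only if they belong to a literal and one of its occurrences. So the formula is satisfiable exactly when every item can choose one of its slots, with all chosen slots at least $2$ apart. A variable chooses its false literal, and a clause chooses a true occurrence.

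*Query construction.* Let $u=2h+1$. Each item has its own token $\mathtt a$, and each $\#$ below is a token used nowhere else. The item has:

- a *loader* $\mathtt a^{4h}\#$, arriving at time $0$;
- for its $i$-th smallest slot $s$, where $i\le3$, a *probe* $\mathtt a^{ih}\#$ arriving at time $su$.

*Satisfiable formulas.* In order of the chosen slots, process each item's loader and then its chosen probe. The first loader finishes before time $3u$. If a probe finishes at $su+1$, the next loader finishes at $su+4h+2=(s+2)u$. By induction, all $m$ chosen probes have TTFT $1$.

*Unsatisfiable formulas.* Call a query *quick* if its TTFT is at most $h$. A loader takes time at least $h+1$, so it is never quick. A probe also takes time at least $h+1$ unless it directly follows a longer query of the same item. A longer probe arrives at least $u>h$ later, so a quick probe directly follows its loader. Each item therefore has at most one quick probe.

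Between the completions of two quick probes, all $4h+1$ tokens of the second item's loader are computed, as is the last token of its probe. The completions are thus at least $2u$ apart, and the arrivals at least $2u-h>u$ apart. The two slots then differ by at least $2$. Hence fewer than $m$ queries are quick.

*Fixing the percentile.* Let $n_0$ be the number of queries so far. Choose $n=O(n_0)$ such that $r=\lceil(1-p)n\rceil$ satisfies $r\ge m$ and $n-r\ge n_0-m$. Add $r-m$ one-token queries, arriving at unit intervals from one unit after the last probe. Fill the stream up to $n$ queries with prompts of length $L$, which will never be quick. All added prompts use fresh tokens.

A satisfiable formula now gives $r$ queries with TTFT $1$, while an unsatisfiable one gives fewer than $r$ quick queries. Finally, if $\beta<1/4$, choose $h$ with $\alpha+\beta(4h+1)\le h$ to obtain the last claim. ∎

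With $h=1$, the exact problem is NP-hard already for $T=1$ and $L=5$.

## 4 Offline scheduling algorithm

### 4.1 Splits and echoes

Both of our algorithms process queries in batches, with a flexible boundary between consecutive batches.

**Definition 3 (Splits and batches).** Fix a width $\Lambda>0$ and vertices $z_i$, $i\in\mathbb Z$, called *anchors*. The $i$-th *cell* is $C_i=\{j:(i-1)\Lambda<t_j\le i\Lambda\}$.

A *split at $k$* is a pair $\sigma=(X,Y)$ of disjoint sets with $X\subseteq C_{3k-1}\cup C_{3k}$ and $Y\subseteq C_{3k}\cup C_{3k+1}$. We write
$$\ell(X)=\ell(z_{3k-1},X,z_{3k}),\qquad \ell(Y)=\ell(z_{3k},Y,z_{3k+1}),$$
$$\ell(\sigma)=\ell(X)+\ell(Y),\qquad|\sigma|=|X|+|Y|.$$
Given splits $\sigma_k=(X_k,Y_k)$, the $k$-th *batch* is a subset $B_k$ of
$$G_k=Y_k\cup C_{3k+1}\cup C_{3k+2}\cup X_{k+1},$$
and its length is $\ell(B_k)=\ell(z_{3k},B_k,z_{3k+3})$. The *overrun* of the batches is $\max_{j\le k}\sum_{i=j}^k(\ell(B_i)-3\Lambda)$.

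The sets $G_k$ are disjoint. Splits are indexed by $-1\le k\le K$ and batches by $-1\le k<K$, where $K$ is large enough that $C_i$ is empty for all $i\ge3K-1$. The first and last splits are therefore empty.

**Lemma 3.** Let $c\in\{3,4\}$. Suppose batch $B_k$ is released at time $(3k+c)\Lambda$, and the batches are processed in order, each in the order of its shortest route. If the overrun is at most $E$, every batched query has TTFT at most $(c+4)\Lambda+E+L$.

To analyze splits, we compare them with a schedule that has been cut at the anchors.

**Definition 4 (Plan and echo).** A *plan* consists of times $\theta_i\in[(i-1)\Lambda,i\Lambda]$ and disjoint sets $V_i\subseteq C_i\cup C_{i+1}$ such that
$$\ell(V_i):=\ell(z_i,V_i,z_{i+1})\le\theta_{i+1}-\theta_i.$$
It *misses* the queries that lie in no $V_i$. The *echo* of a split $\sigma=(X,Y)$ at $k$ is the split $\sigma'=(X',Y')$ with
$$X'=V_{3k-1}\cup(X\cap V_{3k-2}),\qquad Y'=V_{3k}\cup(Y\cap V_{3k+1}).$$

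The next lemma says that inserting a split into a plan changes the count and the work by the difference between the split and its echo, or does better.

**Lemma 4 (Echo lemma).** Fix a plan and arbitrary splits $\sigma_k$, and define batches $\tilde B_k=Y_k\cup V_{3k+1}\cup X_{k+1}$.

1. We have $0\le\ell(X_k')-\ell(V_{3k-1})\le\ell(V_{3k-2})+L$ and $0\le\ell(Y_k')-\ell(V_{3k})\le\ell(V_{3k+1})+L$.
2. The difference $|\sigma_k|-|\sigma_k'|$ is at most the number of missed queries in $C_{3k-1}\cup C_{3k}\cup C_{3k+1}$.
3. We have $\sum_k|\tilde B_k|=\sum_i|V_i|+\sum_k(|\sigma_k|-|\sigma_k'|)$.
4. We have $\ell(\tilde B_k)\le\theta_{3k+3}-\theta_{3k}+[\ell(Y_k)-\ell(Y_k')]+[\ell(X_{k+1})-\ell(X_{k+1}')]$.

### 4.2 Approximating the optimal percentile

The *signature* of a split is $(|\sigma|,\ell(X),\ell(Y))$. There are exponentially many splits, but only polynomially many signatures.

> **Algorithm 1 (Offline percentile scheduling).** Input: $\mathcal Q$ and $p$. Let $r=\lceil(1-p)n\rceil$.
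>
> For each $\Lambda\in\{\frac12,1,\frac32,\dots,2N\}$:
>
> 1. For each $k$ and each choice of $z_{3k-1},z_{3k},z_{3k+1}$, store one arbitrary split of every attainable signature.
> 2. By dynamic programming, search for anchors, stored splits and batches with $\sum_k|B_k|\ge r$ and overrun at most $10(\Lambda+L)$.
> 3. If the search succeeds, schedule the batches in order, followed by all other queries.
>
> Return the best schedule found.

The stored splits may have little in common with the optimal schedule. However, the echo of a stored split has the signature of some stored split, so repeatedly taking echoes leads to a cycle. Around that cycle, the changes in count and in work both sum to zero. It remains to pick one split from each cycle so that the extra work never builds up.

**Theorem 2.** Algorithm 1 can be implemented in time polynomial in the input size. For every stream and every $p\in[0,1)$, its $(1-p)$-th percentile TTFT is at most $17\,\mathrm{OPT}_p+28L$.

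In particular, this is a $45$-approximation whenever $\mathrm{OPT}_p$ is at least the time to prefill the longest prompt. Proofs for this section are in Appendix A.

## 5 Online scheduling algorithm

We now assume that the scheduler is given an integer target $T\ge1$, the bound $L$, and $\epsilon\in(0,1]$. Set
$$U=T+L,\qquad m=\lceil4/\epsilon\rceil,\qquad\Lambda=3U+2mL,\qquad\eta=\frac{\epsilon}{72\Lambda},\qquad\Phi(u)=\frac{e^{\eta u}}{4L\eta}.$$
The *core* of cell $i$ consists of the queries arriving in $[(i-1)\Lambda+U,\ i\Lambda-U]$. Let the anchor $z_i$ be the longest string that is a prefix of more than half of the core's prompts. If the core is empty, let $z_i$ be the empty string.

> **Algorithm 2 (Online percentile scheduling).** Start with $q_{-1}=0$ and $\sigma_{-1}$ empty. For $k=-1,0,1,\dots$, at time $(3k+4)\Lambda$:
>
> 1. Choose the split $\sigma_{k+1}$ at $k+1$ that maximizes $|\sigma|-\Phi(q_k+\ell(\sigma)-12\Lambda)$.
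> 2. Let $q(B)=q_k-\ell(Y_k)+\ell(B)+\ell(Y_{k+1})-3\Lambda$. Choose $B_k\subseteq G_k$ to maximize $|B|-\Phi(q(B)+\Lambda)$.
> 3. Release $B_k$ for processing and set $q_{k+1}=\max\{0,q(B_k)\}$.
>
> Queries placed in no batch are set aside.

The number $q_k$ tracks the backlog, and $\Phi$ makes work more expensive as the backlog grows. Step 1 deliberately underprices work and Step 2 overprices it. This lets us charge the errors of Step 1 to queries the optimum gives up, and the errors of Step 2 to queries the algorithm gives up. Both maximizations use the tree knapsack routine of Appendix A.3.

### 5.1 Optimal stretch of the TTFT constraint

**Theorem 3.** On every stream, Algorithm 2 sets aside at most $(1+\epsilon)\,\mathrm{late}(T)$ queries. Every other query has TTFT at most
$$35\Lambda+\frac{144\Lambda}{\epsilon}\ln(4\mu L)=O\!\left(\frac{(T+L/\epsilon)\log(2\mu L)}{\epsilon}\right).$$

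The algorithm does not need to know $p$ or $\mu$. For every $p<1/(1+\epsilon)$ with $\mathrm{OPT}_p\le T$, its $(1-(1+\epsilon)p)$-th percentile TTFT obeys this bound. The stretch cannot be avoided, even on streams with no shared prefixes.

**Theorem 4.** Let $\epsilon\in(0,1]$, and let $L\ge4/\epsilon^2$ and $T\ge2L$ be integers. Suppose a randomized online scheduler has the following property for some $T'$ and $c$ independent of the stream. On every stream of distinct prompts of length at most $L$, the expected number of queries with TTFT above $T'$ is at most $(1+\epsilon)\,\mathrm{late}(T)+c$. Then
$$T'\ge\frac{T\ln L}{640\,\epsilon}.$$

Together, the two theorems give the following.

**Corollary 1.** Suppose prompts are distinct, $L\ge4/\epsilon^2$ and $T\ge2L/\epsilon$. The smallest TTFT constraint that an online scheduler can meet on all but $(1+\epsilon)\,\mathrm{late}(T)$ queries is $\Theta(\epsilon^{-1}T\log L)$, with or without randomization.

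Proofs for this section are in Appendix B.

## 6 Future work

We do not know the best constant in place of $17$ in Theorem 2, or whether $L/\epsilon$ can be replaced by $L$ in Theorem 3. Our results concern one percentile constraint at a time, whereas services often specify several. They also use a cache that holds one prompt and a fixed cost per token. Extending them to larger caches, or to $c_{\mathrm{attn}}>0$ with unequal prompt lengths, remains open. We have not evaluated the algorithms experimentally.

## A Proofs for Section 4

### A.1 Proof of Lemma 3

Let $v\in B_k$. The busy period in which $v$ is processed starts at some release time $(3j+c)\Lambda$, with a query $u\in B_j$ and $j\le k$. The routes of $B_j,\dots,B_k$ concatenate to a route that visits the queries from $u$ to $v$ in processing order. Their total processing time is therefore at most
$$|\mathbf x_u|+\sum_{i=j}^k\ell(B_i)+\tfrac12(|\mathbf x_v|-|\mathbf x_u|)\le3\Lambda(k-j+1)+E+L.$$
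So $v$ finishes by time $(3k+c+3)\Lambda+E+L$. It arrived after time $(3k-1)\Lambda$, which gives the bound. ∎

### A.2 Proof of Lemma 4

**Part 1.** The lower bounds follow from (F1). To visit $X_k'$, go directly from $z_{3k-1}$ to $z_{3k-2}$ and then follow the routes of $V_{3k-2}$ and $V_{3k-1}$. The bound for $Y_k'$ is symmetric.

**Part 2.** A query of $X_k$ that is not missed lies in $V_{3k-2}$, $V_{3k-1}$ or $V_{3k}$, and hence in $X_k'\cup Y_k'$. The same conclusion holds for $Y_k$, using $V_{3k-1}$, $V_{3k}$ and $V_{3k+1}$.

**Part 3.** The sets $Y_k$ and $X_{k+1}$ lie in different cells, so
$$|\tilde B_k|=|V_{3k+1}|+|Y_k\setminus V_{3k+1}|+|X_{k+1}\setminus V_{3k+1}|.$$
The last two terms equal $|V_{3k}|+|Y_k|-|Y_k'|$ and $|V_{3k+2}|+|X_{k+1}|-|X_{k+1}'|$. Sum over $k$, noting that the first and last splits and their echoes are empty.

**Part 4.** Let $W=V_{3k+1}\cup X_{k+1}$. Apply Lemma 2 with vertices $(z_{3k+1},z_{3k+2},z_{3k+3})$ and sets $(V_{3k+1},V_{3k+2},X_{k+1})$:
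$$\ell(z_{3k+1},W,z_{3k+3})+\ell(X_{k+1}')\le\ell(V_{3k+1})+\ell(V_{3k+2})+\ell(X_{k+1}).$$
Apply it again with vertices $(z_{3k+3},z_{3k+1},z_{3k})$ and sets $(W,V_{3k},Y_k)$. Routes are reversible and $Y_k\cap W=Y_k\cap V_{3k+1}$, so
$$\ell(\tilde B_k)+\ell(Y_k')\le\ell(z_{3k+1},W,z_{3k+3})+\ell(V_{3k})+\ell(Y_k).$$
Add the two inequalities and use $\ell(V_i)\le\theta_{i+1}-\theta_i$. ∎

### A.3 Proof of Theorem 2

We first need a rounding lemma. Its proof uses the familiar device of balancing row sums by sorting each new column in the opposite order (see Coffman and Yannakakis, 1984).

**Lemma 5.** Let $P_k$ be finitely many nonempty finite sets with real functions $g$ and $e$. Suppose each function sums to zero on every $P_k$, and $|e|\le D$. Then there are $\sigma_k\in P_k$ with $\sum_kg(\sigma_k)\ge0$ such that every prefix sum of $e(\sigma_k)$ lies in $[-2D,2D]$.

*Proof.* Let $M$ be a common multiple of the sizes $|P_k|$, and build $M$ sequences in parallel. At step $k$, hand out $M/|P_k|$ copies of each element of $P_k$, giving larger values of $e$ to sequences with smaller current sums.

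For any two sequences, the gap between their sums and the gap between their increments have opposite signs, or one is zero. By induction, their sums always differ by at most $2D$. The $M$ sums average to zero, so each lies in $[-2D,2D]$. The totals of $g$ also average to zero, so some total is nonnegative. ∎

**A plan.** Let $T=\mathrm{OPT}_p$. First-come-first-serve shows that $T\le N$, and we may take $L\le N$. The algorithm therefore tries some $\Lambda\in[T+L/2,T+L]$.

Apply Lemma 1 to $r$ queries with TTFT at most $T$ in an optimal schedule. Put $\theta_i=i\Lambda$ and $z_i=w(i\Lambda)$, and let $V_i$ contain those queries with $i\Lambda<\tau_j\le(i+1)\Lambda$. Such a query in $C_i$ lies in $V_{i-1}$ or $V_i$. So this is a plan, with $\sum_i|V_i|=r$ and $\ell(V_i)\le\Lambda$.

**A cycle of splits.** Fix $k$, and consider the splits stored for these anchors. Map each one to the stored split with the same signature as its echo. This is a map from a nonempty finite set to itself, so it has a cycle $P_k$. The functions
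$$g(\sigma)=|\sigma|-|\sigma'|,\qquad e(\sigma)=\ell(\sigma)-\ell(\sigma')$$
both sum to zero on $P_k$.

Every $\sigma\in P_k$ has the signature of an echo. By Lemma 4(1), $\ell(X)$ and $\ell(X')$ thus lie in a common interval of length $\Lambda+L$, and so do $\ell(Y)$ and $\ell(Y')$. In particular, $|e|\le2(\Lambda+L)$.

**Good batches.** Choose $\sigma_k\in P_k$ by Lemma 5. By Lemma 4(3), $\sum_k|\tilde B_k|\ge r$. By Lemma 4(4), for $j\le k$,
$$\sum_{i=j}^k(\ell(\tilde B_i)-3\Lambda)\le[\ell(Y_j)-\ell(Y_j')]+\sum_{i=j+1}^ke(\sigma_i)+[\ell(X_{k+1})-\ell(X_{k+1}')].$$
Each bracket is at most $\Lambda+L$, and the middle sum is at most $8(\Lambda+L)$. The search in Step 2 therefore succeeds.

By Lemma 3 with $c=3$, at least $r$ queries in the resulting schedule have TTFT at most
$$7\Lambda+10(\Lambda+L)+L\le17T+28L.$$
Dropping the batch release times can only lower the completion times.

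**Running time.** We first bound the number of cells. Shift the first arrival to time $0$, and shorten every gap between consecutive arrivals to at most $50N$.

In any order, the TTFT of $j_k$ is the maximum over $a\le k$ of $t_{j_a}-t_{j_k}$ plus the processing times of $j_a,\dots,j_k$. The term $a=k$ is nonnegative. A term whose two arrivals straddle a shortened gap is negative both before and after the change, or at least $50N$ both before and after. So $\min\{\mathrm{TTFT},50N\}$ is unchanged for every query. Our bound is at most $45N$, so it transfers to the original stream. There are now $O(nN)$ relevant cells.

For Step 1, root the prefix tree at $z_{3k}$. Working upward, record for each subtree the attainable tuples consisting of $|X|$, $|Y|$, and the subtree's contributions to $\ell(X)$ and $\ell(Y)$. Keep one witness for each tuple. An edge on the path to $z_{3k-1}$ contributes $1/2$ to $\ell(X)$. Any other edge contributes $1$ exactly when $X$ has a query below it. The same holds for $Y$ with $z_{3k+1}$.

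All entries are multiples of $1/2$ bounded by $N$, so queries and children can be merged one at a time in polynomial time. The same routine finds a shortest batch of each size within a given $G_k$.

For Step 2, let $b_{-1}=0$ and $b_{k+1}=\max\{0,b_k+\ell(B_k)-3\Lambda\}$. The overrun is at most $10(\Lambda+L)$ exactly when every $b_k$ is. A state consists of $k$, three anchors, a stored split, $b_k$, and the number of queries batched so far. A transition chooses the next anchors, the next stored split and a batch size, and uses a shortest batch of that size. There are polynomially many states and transitions. ∎

## B Proofs for Section 5

### B.1 Proof of Theorem 3

**A plan through the anchors.** We first construct a plan with the algorithm's anchors that misses at most $(1+1/m)\,\mathrm{late}(T)$ queries. Apply Lemma 1 to a set $S$ of $n-\mathrm{late}(T)$ on-time queries, so that $\tau_j\in[t_j,t_j+U]$.

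Let $H_i$ be the core of cell $i$, and let $J_i=[(i-1)\Lambda+U,\ i\Lambda]$. If $w$ visits $z_i$ during $J_i$, let $\theta_i$ be such a time.

Otherwise, $w$ spends $J_i$ in one component of the tree with $z_i$ removed. By the choice of $z_i$, that component contains at most half of $H_i$. Every $j\in H_i\cap S$ has $\tau_j\in J_i$, so $|H_i\cap S|\le|H_i\setminus S|$.

The interval $[(i-1)\Lambda+2U,\ i\Lambda-U]$ has length $2mL$, and every $j\in S$ with $\tau_j$ in it belongs to $H_i$. Divide it into $m$ pieces of length $2L$. The interior of some piece contains $\tau_j$ for at most $|H_i\setminus S|/m$ queries. Discard those queries, and reroute $w$ through $z_i$ during that piece, keeping its two endpoints. This is possible because all distances are at most $L$. Let $\theta_i$ be the time of this visit.

These changes take place in disjoint intervals and discard at most $\mathrm{late}(T)/m$ queries in total. Let $V_i$ be the set of remaining queries of $S$ with $\theta_i<\tau_j\le\theta_{i+1}$. A remaining query of $C_i$ satisfies
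$$\theta_{i-1}\le(i-1)\Lambda<\tau_j\le i\Lambda+U\le\theta_{i+1},$$
so this is a plan. Let $M_{\rm plan}$ be the number of queries it misses, and $M_{\rm alg}$ the number that Algorithm 2 sets aside.

**A potential.** Form the echoes $\sigma_k'$ and batches $\tilde B_k$ from this plan and the algorithm's splits. By Lemma 4(1), each half of an echo has length at most $3\Lambda+L\le4\Lambda$. Define
$$c_k=3k\Lambda-\theta_{3k}\in[0,\Lambda],$$
$$\beta_k=c_{k+1}-\ell(Y_{k+1}')\in[-4\Lambda,\Lambda],\qquad\alpha_k=\beta_{k-1}-\ell(\sigma_{k+1}')\in[-12\Lambda,\Lambda].$$
In round $k$, we compare $\sigma_{k+1}$ with its echo and $B_k$ with $\tilde B_k$. Put
$$D_k^1=q_k+\ell(\sigma_{k+1}')+\alpha_k,\qquad D_k^2=q_k+\ell(\sigma_{k+1})+\alpha_k,$$
$$D_k^3=q(\tilde B_k)+\beta_k,\qquad D_k^4=q(B_k)+\beta_k.$$
Since $\theta_{3k+3}-\theta_{3k}=3\Lambda+c_k-c_{k+1}$, Lemma 4(4) rearranges to $D_k^3\le D_k^2$. Also, $D_{k+1}^1=q_{k+1}+\beta_k$ either equals $D_k^4$ or is at most $\Lambda$. Finally, $D_{-1}^1\le\Lambda$.

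Let $\Psi(u)=\Phi(\max\{u,\Lambda\})$. Then $\Psi$ starts at its minimum value and does not increase from $D_k^2$ to $D_k^3$, or from $D_k^4$ to $D_{k+1}^1$. Therefore
$$\sum_k\Big(\Psi(D_k^2)-\Psi(D_k^1)+\Psi(D_k^4)-\Psi(D_k^3)\Big)\ge0.\tag{1}$$

**One step.** Consider either maximization in round $k$. Let $u$ and $\tilde u$ be the arguments of $\Phi$ for the chosen solution and its comparator. Let $g$ be the size of the former minus the size of the latter. Optimality gives $\Phi(u)-\Phi(\tilde u)\le g$.

The corresponding term of (1) is $\Psi(u+\gamma)-\Psi(\tilde u+\gamma)$, where

- $\gamma=\alpha_k+12\Lambda\in[0,13\Lambda]$ in Step 1;
- $\gamma=\beta_k-\Lambda\in[-5\Lambda,0]$ in Step 2.

We claim that
$$\Psi(u+\gamma)-\Psi(\tilde u+\gamma)\le e^{\eta\gamma}g.\tag{2}$$
If $u+\gamma\ge\Lambda$, the left side is at most $\Phi(u+\gamma)-\Phi(\tilde u+\gamma)=e^{\eta\gamma}(\Phi(u)-\Phi(\tilde u))$, which proves (2).

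Otherwise, the left side is at most $0$ and $u<6\Lambda$. By (F1), adding a query would raise $\Phi$ by at most $2L\,\Phi'(7\Lambda)=e^{7\eta\Lambda}/2<1$. The chosen solution therefore contains every available query. Hence $g\ge0$, and (2) holds again.

**Number of late queries.** Let $\kappa=e^{13\eta\Lambda}$ and $\kappa'=e^{-5\eta\Lambda}$.

In Step 1, the right side of (2) is at most $g+(\kappa-1)g^+$. By Lemma 4(2), these $g^+$ sum to at most $M_{\rm plan}$.

In Step 2, it is at most $g+(1-\kappa')g^-$. Since $g^-\le|G_k\setminus B_k|$, these $g^-$ sum to at most $M_{\rm alg}$.

By Lemma 4(3), the values $g$ over all steps sum to $M_{\rm plan}-M_{\rm alg}$. So (1) gives $0\le\kappa M_{\rm plan}-\kappa'M_{\rm alg}$, and
$$M_{\rm alg}\le e^{\epsilon/4}(1+\epsilon/4)\,\mathrm{late}(T)\le e^{\epsilon/2}\,\mathrm{late}(T)\le(1+\epsilon)\,\mathrm{late}(T).$$

**TTFT.** Let $u^*=\eta^{-1}\ln(4\mu L)$, so that $\Phi'(u^*)=\mu$, and let $Q=u^*+13\Lambda$.

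Suppose a chosen solution has argument $u\ge u^*+1$. Then the batch, or each half of the split, has length at most $L$. Otherwise, by (F2), deleting at most $\mu$ queries would lower $\Phi$ by at least $\Phi(u)-\Phi(u-1)>\mu$, contradicting optimality. This gives two pairs of alternatives:

- in Step 1, either $q_k+\ell(Y_{k+1})\le Q$ or $\ell(Y_{k+1})\le L$;
- in Step 2, either $q(B_k)\le u^*$ or $\ell(B_k)\le L$.

The first pair shows that $\ell(Y_k)\le Q$ for every $k$. If $\ell(B_k)\le L$, then $q(B_k)\le q_k+\ell(Y_{k+1})-2\Lambda\le\max\{Q,q_k\}$. By induction, $q_k\le Q$ for every $k$.

The definition of $q(B)$ gives $\ell(B_i)-3\Lambda\le q_{i+1}-q_i+\ell(Y_i)-\ell(Y_{i+1})$. This telescopes, so the overrun is at most $2Q$. Lemma 3 with $c=4$ bounds the TTFT by $8\Lambda+2Q+L\le35\Lambda+2u^*$. ∎

### B.2 Proof of Theorem 4

Every prompt below begins with its own token, so its processing time equals its length.

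First, $T'\ge T$. To see this, send many bursts of $T$ one-token queries, spaced $T$ apart. Then $\mathrm{late}(T)=0$, but if $T'<T$, every burst contains a query with TTFT above $T'$.

Suppose now that $T'<T\ln L/(640\epsilon)$. In this proof, set
$$F=\lceil T'\rceil+1,\qquad\eta=80\epsilon/T,\qquad v(b)=e^{\eta b}/L,\qquad\Phi(b)=v(b)/\eta.$$
Since $2F+T\le4T'$, we have $v(b)\le L^{-1/2}\le\epsilon/2$ for all $b\le2F+T$.

**Query construction.** Phase $k$ starts at time $s_k$ with a *level* $b_k\in[0,2F]$, where $s_1=b_1=0$. Let $\lambda_k=\lfloor1/v(b_k)\rfloor$. Then $\lambda_k\le L$ and
$$v(b_k)\le1/\lambda_k\le(1+\epsilon)\,v(b_k).$$
The phase contains:

- a *burst* of $n_k=\lfloor(T-1)/\lambda_k\rfloor$ queries of length $\lambda_k$ at time $s_k$, with total length $w_k\in[T/2,T-1]$;
- one-token *fillers* at times $s_k,s_k+1,\dots,s_k+F-1$.

Let $a_k$ be the expected fraction of the burst with TTFT at most $T'$. Since $T'<F$, it does not depend on later phases. Define the *pause* $\pi_k=w_k$ if $a_k<1/2$, and $\pi_k=0$ otherwise. Put $s_{k+1}=s_k+F+\pi_k$.

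Let $f_k$ be the expected number of fillers of phase $k$ with TTFT above $T'$, with $f_0=0$. It depends only on phases up to $k+1$. We may therefore define
$$b_{k+1}=\max\{0,\ b_k+a_kw_k-\pi_k-f_{k-1}\}.$$
The resulting stream depends on the scheduler but not on its random choices.

**The level stays in range.** If $b_{k+1}>0$, then $b_{k+1}=\sum_{i=j}^k(a_iw_i-\pi_i-f_{i-1})$ for some $j\le k$. Consider the stream stopped after phase $k$. Every query of phases $j,\dots,k$ with TTFT at most $T'$ is processed within $[s_j,s_k+F+T']$. Taking expectations,
$$\sum_{i=j}^k(a_iw_i+F-f_i)\le\sum_{i=j}^k(F+\pi_i)+T'.$$
Hence $b_{k+1}\le T'+f_k\le2F$.

**An offline schedule.** In a phase with a pause, process the burst and then the fillers. Every TTFT is at most $w_k+1\le T$. In a phase without a pause, set the burst aside and process the fillers on arrival. In both cases the work ends by time $s_{k+1}$. Thus
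$$\mathrm{late}(T)\le M:=\sum_{k:\,\pi_k=0}n_k.$$

**The online cost.** Let $b'=b_k+a_kw_k-\pi_k$, which is at most $2F+T$. Since $\Phi'=v\le1$ up to that point, $\Phi(b_{k+1})\ge\Phi(b')-f_{k-1}$.

In a phase with a pause, convexity gives
$$\Phi(b')-\Phi(b_k)\ge-(1-a_k)w_kv(b_k)\ge-(1-a_k)n_k.$$
In a phase without one, $a_k\ge1/2$ and $w_k\ge T/2$, so
$$\Phi(b')-\Phi(b_k)\ge w_kv(b_k)\big(a_k+\tfrac12\eta a_k^2w_k\big)\ge w_kv(b_k)(a_k+5\epsilon).$$
In that case,
$$(1-a_k)n_k+\Phi(b')-\Phi(b_k)\ge(1+5\epsilon)w_kv(b_k)\ge\frac{1+5\epsilon}{1+\epsilon}\,n_k\ge(1+2\epsilon)n_k.$$

Let $A$ be the expected number of queries with TTFT above $T'$. Summing over the phases,
$$A\ge\sum_k\big((1-a_k)n_k+f_{k-1}\big)\ge(1+2\epsilon)M-\Phi(2F).$$
By assumption, $A\le(1+\epsilon)M+c$. So both $M$ and $A$ are bounded independently of the number of phases. But every phase adds at least $1$ to $M$ or at least $1/2$ to $A$, a contradiction. ∎
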